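\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\eps}{\epsilon}

\title{On the Power and Limits of Corpus Enrichment\\ for Arbitrary Pointwise Rankers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competition among content creators often has no pure Nash equilibrium. Nachimovsky and Tennenholtz proposed to restore stability by adding a few static documents to the corpus, and proved that this works in a symmetric Colonel Blotto model. We study this method for every ranker that scores documents separately and displays a fixed number of them, with arbitrary finite sets of documents and queries. If $n$ publishers share a strategy set, then $O(n/\eps^2)$ static documents, ranked like any others, yield a pure profile in which every publisher earns a $1-\eps$ fraction of its best-response exposure. Approximate best-response dynamics of fair publishers reach such a profile from any start in $O(n/\eps)$ steps. If the strategy sets differ arbitrarily, $\mathrm{poly}(n,1/\eps)$ documents still suffice for existence. None of these bounds depends on the number of queries, the number of feasible documents, or the scores. Our equilibria are approximate and static documents may be displayed, and we prove that both concessions are necessary. For every $n\ge2$, no number of documents that depends only on $n$ guarantees an exact equilibrium. For large $n$ and small $\eps$, $\Omega(n/\eps)$ documents may be needed, and any enrichment of size bounded in terms of $n$ and $\eps$ may have to take all but an $O(\eps)$ fraction of the exposure.
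\end{abstract}

\section{Introduction}

Publishers edit their documents so that a search or recommendation system will display them. The resulting game frequently has no pure Nash equilibrium \citep{ntrk}, so the editing need not stop. The usual remedy is to redesign the ranker or its rewards \citep{bt,yao,madmon,reinman}. A platform that has tuned its ranker for relevance may be unwilling to do so.

\citet{nt} proposed another remedy, \emph{corpus enrichment}: the platform keeps its ranker and adds a few static documents. They proved that $n$ such documents stabilize $n$ publishers, however many queries there are. Their game is a Colonel Blotto game, in which identical publishers split a unit budget among equally valuable queries, all scored by one single-peaked function. Their equilibria are constructed explicitly from this symmetry. Real queries differ in popularity, publishers differ in what they can write, and a learned ranker may assign almost any pattern of scores. This leaves open the question behind the proposal: \emph{can an arbitrary given ranker be stabilized with a number of documents that is independent of the size of the game?}

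We answer this question for pointwise rankers in finite games. For exact equilibrium the answer is no. For equilibrium up to any multiplicative error $\eps>0$ it is yes, even for arbitrarily heterogeneous publishers. It matters that the error is multiplicative. Adding documents can shrink all utilities, so an additive guarantee could hold merely because there is little left to compete for.

Earlier existence results for an unmodified winner-take-all ranker need geometric structure or many players. Approximate pure equilibria are known on lines and networks \citep{fournier,bp}. For general preferences, pure equilibria exist when the number of players is large relative to the instance \citep{ns}. \citet{frongillo} show that the sharp condition is $n\ge 2/p_0$, where $p_0$ is the least mass of users who share a favorite position. This requires at least twice as many players as favorite positions. Our upper bounds hold for every $n$.

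Our main tool comes from social choice. Every election has a small committee such that few voters prefer any one candidate to all of its members \citep{jmw,charikar,snl}. Adding such a committee to the corpus only makes all deviations small, and does not give an equilibrium. We therefore also use committees hypothetically. We enrich the corpus until no small addition can noticeably lower the value of the best document. In particular, adding a committee for the queries held by the other publishers would not lower it. Hence each publisher has a nearly optimal document that takes almost nothing from the others.

Our contributions, for finite games with a pointwise ranker and a fixed number of display positions, are the following.
\begin{itemize}
\item With a common strategy set, $O(n/\eps^2)$ static documents give a pure $\eps$-equilibrium. Fair approximate best-response dynamics converge in $O(n/\eps)$ steps (Theorems~\ref{thm:common} and~\ref{thm:dyn}).
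\item With arbitrary strategy sets, $\mathrm{poly}(n,1/\eps)$ documents give a pure $\eps$-equilibrium. A number nearly linear in $n$ suffices if regret is measured in aggregate (Theorems~\ref{thm:agg} and~\ref{thm:het}).
\item No bound in $n$ suffices for exact equilibrium. For large $n$ and small $\eps$, $\Omega(n/\eps)$ documents are needed in the worst case, and a bounded enrichment can leave the publishers only $O(\eps)$ of the exposure (Theorems~\ref{thm:exact} and~\ref{thm:lower}).
\end{itemize}
Thus the linear bound of \citet{nt} has a counterpart for all pointwise rankers, whereas exact stability with static documents that are never displayed does not.

\section{Model}\label{sec:model}

\subsection{Ranking Game}

There is a finite set $Q$ of queries with a probability distribution $\mu$, and there are $n$ publishers. Publisher $i$ writes one document $d_i$ from a finite nonempty set $D_i$. Let $D=\bigcup_i D_i$. The publishers have a \emph{common strategy set} if $D_i=D$ for all $i$. A \emph{profile} is a tuple $s=(d_1,\dots,d_n)$. A \emph{corpus} is a finite multiset of documents. We write $+$ for multiset union and treat $s$ and $s_{-i}$ as multisets.

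A \emph{pointwise ranker} specifies an atomless distribution $F_{d,q}$ on $\mathbb R$ for every $d\in D$ and $q\in Q$. Given a query $q$, each copy of a document $d$ in the corpus independently draws a \emph{key} from $F_{d,q}$, and the corpus is sorted by decreasing key. This covers every deterministic score $r(d,q)$ with uniform tie-breaking: add uniform noise smaller than every gap between distinct scores. It also covers softmax ranking, by adding Gumbel noise.

The document in position $j$ receives \emph{weight} $\alpha_j$, where $\alpha_1\ge\dots\ge\alpha_\kappa\ge0$ sum to $1$ and $\alpha_j=0$ for $j>\kappa$. The winner-take-all case is $\kappa=1$. Constants hidden in asymptotic notation depend only on $\kappa$.

\subsection{Corpus-Enriched Ranking Game}

A mediator adds a multiset $T$ of static documents from $D$. Thus it can add only documents that some publisher could have written. In the resulting game $G_T$, the utility $U_i(s)$ is the expected weight of $d_i$ in the corpus $T+s$, for $q\sim\mu$. The publishers' \emph{exposure} is $\Ex(s)=\sum_iU_i(s)$. Let $b_i(s)=\max_{d\in D_i}U_i(d,s_{-i})$.

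\begin{definition}[$\eps$-Equilibrium]
A profile $s$ is a (pure) \emph{$\eps$-equilibrium} if $U_i(s)\ge(1-\eps)\,b_i(s)$ for every $i$.
\end{definition}

We depart from \citet{nt} in two conventions. Static documents may be displayed, a relaxation that they suggest for future study. Also, the ranker does not distinguish static documents from the others, whereas their mediator breaks ties in favor of publishers. Theorem~\ref{thm:lower} holds under both tie-breaking rules. In all upper bounds, $0<\eps\le\frac12$.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations}
For a corpus $S$, let $v_i(S)$ be the largest expected weight that a document of $D_i$ obtains when inserted into $S$. Thus $b_i(s)=v_i(T+s_{-i})$. For a measure $\nu$ on $Q$, let $|\nu|$ be its total mass. For a document $d$ and a corpus $W$, define
\[
\sigma_\nu(d,W)=\sum_{q\in Q}\nu(q)\,\Pr[\text{a new copy of $d$ is among the top $\kappa$ of } W+d\mid q].
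\]

Complete proofs of all our results appear in the appendix. We begin with three elementary facts.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] For fixed keys, inserting a document raises the weight of no other document, and the others together lose at most the weight of the inserted one.
\item[(b)] For fixed keys, the total weight of a group of documents does not decrease when a document is inserted into the corpus and joins the group.
\item[(c)] If a document of $D_i$ belongs to $S$ and has expected weight $x$ there, then $v_i(S)\ge x/2$.
\end{enumerate}
\end{lemma}

In particular, $v_i$ can only decrease as the corpus grows, and $U_i(s)\le b_i(s)\le v_i(T)$.

\citet{jmw} proved that every election with ranked preferences has a committee of at most $k$ candidates such that each candidate is preferred to the whole committee by only an $O(1/k)$ fraction of the voters. For $m=\kappa=1$, the next lemma is their theorem in our language. For heterogeneous publishers we need $m$ challengers to share a single bound. The proof follows their iterated rounding, with a mixed Nash equilibrium in place of their stable lottery.

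\begin{lemma}[Blocking Sets]\label{lem:block}
There is a positive integer $\gamma$, depending only on $\kappa$, with the following property. Let $C_1,\dots,C_m\subseteq D$ be nonempty, let $\nu$ be a measure on $Q$, and let $k\ge1$ be an integer. There is a corpus $W=W_1+\dots+W_m$, where $W_i$ consists of at least $\kappa$ and at most $\gamma(k+\ln m)$ documents of $C_i$, such that
\[
\sum_{i=1}^m\max_{d\in C_i}\sigma_\nu(d,W)\le\frac{|\nu|}{k}.
\]
\end{lemma}

We call $W$ a \emph{$k$-blocking set} of $C_1,\dots,C_m$ for $\nu$.

\section{Corpus Enrichment with a Common Strategy Set}\label{sec:common}

\subsection{Equilibrium}

A publisher may gain by narrowly outranking a rival, which then has a reason to move in turn. To find a response that does little harm, we let the publisher optimize against a corpus containing additional, imaginary documents $W$. The next lemma splits the harm into two parts. One is small if $W$ hardly lowers $v_i$, and the other is small if $W$ blocks the rivals' queries. The lemma holds for arbitrary strategy sets.

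\begin{lemma}\label{lem:response}
Fix $T$, a profile $s$, a publisher $i$ and a corpus $W$. For $j\ne i$, define
\[
\nu_j(q)=\mu(q)\,\E[\text{weight of $d_j$ in } T+s_{-i}\mid q],
\]
so that $U_j(s)\le|\nu_j|\le v_j(T)$. Let $c\in D_i$ attain $v_i(T+s+W)$, and put $\Delta=v_i(T)-v_i(T+s+W)$. Then $U_i(c,s_{-i})\ge v_i(T)-\Delta$. Moreover, $U_j(c,s_{-i})=|\nu_j|-h'_j-h''_j$ for numbers $h'_j,h''_j\ge0$ with
\[
\sum_{j\ne i}h'_j\le\Delta,\qquad h''_j\le\sigma_{\nu_j}(c,W),\qquad\sum_{j\ne i}h''_j\le v_i(T).
\]
\end{lemma}

\begin{theorem}\label{thm:common}
For every ranking game with a common strategy set, there is a corpus $T$ with $|T|=O(n/\eps^2)$ such that $G_T$ has a pure $\eps$-equilibrium. Moreover, every profile that maximizes $\Ex$ in $G_T$ is an $\eps$-equilibrium.
\end{theorem}

The proof is an increment argument. Write $v$ for the common function $v_i$. We start from a blocking set of size $O(n/\eps^2)$ for $\mu$, and add batches of $O(n/\eps)$ documents as long as some batch lowers $v$ by an $\eps/8$ fraction. Since $v(T)\ge1/(2|T|)$, this stops after $O(1/\eps)$ batches. Lemma~\ref{lem:response} then lets any unsatisfied publisher increase $\Ex$.

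\subsection{Social Welfare}

Let the users' welfare $SW$ be any function of the corpus that does not decrease when documents are added. Examples are the expected top score and the top score on the worst-served query. Because static documents may be displayed, welfare is easy to protect: our construction can include any prescribed profile in $T$.

\begin{corollary}\label{cor:welfare}
The corpus $T$ in Theorem~\ref{thm:common} can be chosen so that $SW(T+s)\ge\max_{s'}SW(s')$ for every profile $s$, where $s'$ ranges over profiles, and so that every publisher has utility $\Omega(\eps^2/n)$ in every $\eps$-equilibrium.
\end{corollary}

\section{Best-Response Dynamics}\label{sec:dyn}

\citet{nt} prove convergence for publishers who choose among best responses with regard for their rivals. We use an assumption of the same kind, adapted to approximate equilibria. Their publishers choose among exact best responses and protect the worst-off harmed rival. Ours may give up an $\eps/4$ fraction of their best-response utility, and protect a sum over the rivals.

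\begin{definition}[Fair Step]
Let $\phi$ be an increasing function. In a \emph{$\phi$-fair step} from $s$, a publisher $i$ with $U_i(s)<(1-\eps)b_i(s)$ replaces its document. Among all $d\in D_i$ with $U_i(d,s_{-i})\ge(1-\eps/4)b_i(s)$, it picks one that maximizes $\sum_{j\ne i}\phi(U_j(d,s_{-i}))$.
\end{definition}

A fair step is available exactly when $s$ is not an $\eps$-equilibrium.

\begin{theorem}\label{thm:dyn}
Consider a game with a common strategy set, the corpus $T$ constructed for Theorem~\ref{thm:common}, and $\phi(x)=x$. From any initial profile and in any order of moves, $\phi$-fair steps reach an $\eps$-equilibrium of $G_T$ after at most $3n/\eps$ steps.
\end{theorem}

The proof shows that $\Ex$ is a potential for fair steps.

\section{Corpus Enrichment with Heterogeneous Publishers}\label{sec:het}

We now allow arbitrary sets $D_1,\dots,D_n$. Each construction in this section starts from an arbitrary profile, so the bound on $SW$ in Corollary~\ref{cor:welfare} carries over.

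\subsection{Equilibrium}

If regret is summed over the publishers, the previous argument extends at almost no cost, using Lemma~\ref{lem:block} with $m=n$.

\begin{theorem}\label{thm:agg}
For every ranking game, there are a corpus $T$ with $|T|=O(n/\eps^2+(n\log n)/\eps)$ and a profile $s$ of $G_T$ such that $\sum_iU_i(s)\ge(1-\eps)\sum_ib_i(s)$.
\end{theorem}

This says little about a publisher whose utility is far below the average. Satisfying every publisher is harder. A loss that is negligible for a large publisher can wipe out a small one, and an individual value $v_i(T)$ has no lower bound in terms of $|T|$. Nevertheless, a polynomial number of documents suffices, whatever the ratios between the utilities.

\begin{theorem}\label{thm:het}
For every ranking game, there is a corpus $T$ with $|T|=O(n^5\eps^{-4}\log(n/\eps))$ such that $G_T$ has a pure $\eps$-equilibrium.
\end{theorem}

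The proof adds two ideas. First, we replace $\Ex$ by the potential $\sum_i\sqrt{U_i}$, which discounts the harm a mover does both to much larger and to much smaller publishers. Second, the largest value $v_i$ can fall only polynomially in the number of added documents. We can therefore settle the publishers above the first large gap in the values, and recurse on the rest. Settling players in order of scale is in the spirit of \citet{cfgs}.

\subsection{Best-Response Dynamics}

The same potential gives convergence when publishers with negligible prospects do not move.

\begin{theorem}\label{thm:hetdyn}
Let $0<\eta\le\frac12$ and $\phi(x)=\sqrt x$. For every ranking game, there is a corpus $T$ with $|T|=O(n^3\eps^{-4}\log(1/\eta))$ such that every sequence of $\phi$-fair steps in $G_T$, each taken by a publisher with $b_i(s)\ge\eta$, has length at most $16\sqrt{n/\eta}\,/\eps$.
\end{theorem}

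\section{Limits of Corpus Enrichment}\label{sec:limits}

With deterministic scores and $\kappa=1$, an exact equilibrium can always be obtained with $|Q|$ documents. Adding a top-scoring document for every query turns the game into a congestion game \citep{rosenthal}. Some dependence on the game is unavoidable.

\begin{theorem}\label{thm:exact}
For all $n\ge2$ and $N\ge0$, there is a game with a common strategy set, deterministic scores and $\kappa=1$ such that $G_T$ has no pure Nash equilibrium whenever $|T|\le N$.
\end{theorem}

In this game a document has a topic, and may also name competing topics that it wishes to outrank where they overlap. A publisher can always move to a topic that nobody has named, and name everybody else. Using this device at all scales of corpus size gives a quantitative bound.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $N\ge0$, there is a game with a common strategy set, deterministic scores and $\kappa=1$ such that, if $|T|\le N$, $0\le\eps\le c_0$, and $s$ is an $\eps$-equilibrium of $G_T$, then
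\[
\eps\,|T|\ge c_0\,n\qquad\text{and}\qquad\Ex(s)\le\eps/c_0 .
\]
The same holds if ties are broken in favor of publishers, and uniformly among them.
\end{theorem}

The idea is that with $k$ topics in use, each publisher earns $O(1/k)$. Every two publishers contest a set of queries of mass $\Omega(1/k^2)$ that either could win by deviating. Some publisher can therefore gain $\Omega(n/k^2)$, which forces $k=\Omega(n/\eps)$.

Together with Theorem~\ref{thm:common}, this shows that for each fixed $0<\eps\le c_0$, the worst-case number of documents needed with a common strategy set and $\kappa=1$ is $\Theta(n)$.

\section{Discussion}

Corpus enrichment can approximately stabilize any pointwise ranker, with a number of documents that does not grow with the game. The users lose nothing, but the publishers may lose most of their exposure. Theorem~\ref{thm:lower} shows that no bounded enrichment avoids this in the worst case, so guarantees like those of \citet{nt} must use the structure of the ranker. Identifying the rankers that admit them is a natural next step.

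Our bounds are not tight in $\eps$. With a common strategy set, the number of documents lies between $\Omega(n/\eps)$ and $O(n/\eps^2)$, and the exposure that can be guaranteed lies between $\Omega(\eps^2)$ and $O(\eps)$. We do not know whether Theorem~\ref{thm:het} holds with a bound linear in $n$. Our upper bounds are existence results, and we make no claim about the time needed to find $T$. They do not cover production costs, rankers that score documents jointly, or tie-breaking that favors publishers. Convergence is proved only for fair publishers.

\appendix

\section{Omitted Proofs from Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
An insertion moves no other document up, and it does not decrease the sum of all weights. This gives (a), and (b) follows from (a). For (c), insert a second copy of the document. By (b), the two copies have total expected weight at least $x$. Their keys are exchangeable, so each has expected weight at least $x/2$.
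\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Suppose first that $\kappa=1$.

\emph{One round.} We claim that for every measure $\nu$ and integer $\ell\ge1$, there are a corpus $Y$ with $\ell$ documents from each $C_i$, a measure $\nu'$ with $|\nu'|\le|\nu|/4$, and numbers $\pi_i$ with $\sum_i\pi_i=|\nu|/\ell$, such that
\begin{equation}\label{eq:round}
\sigma_\nu(d,Y+W')\le4\pi_i+\sigma_{\nu'}(d,W')\qquad\text{for all $i$, all $d\in C_i$ and all corpora $W'$.}
\end{equation}

Consider the finite game with $m$ classes of $\ell$ players each. A player of class $i$ chooses a document in $C_i$ and receives $\sum_q\nu(q)\Pr[\text{it is ranked first}\mid q]$. By the symmetric existence theorem of \citet{nash}, there is a mixed equilibrium in which players of the same class use the same strategy. Let $\pi_i$ be the equilibrium payoff of a player of class $i$. The payoffs sum to $|\nu|$, so $\sum_i\pi_i=|\nu|/\ell$.

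Let $Y$ be the random corpus played in this equilibrium. A player who deviates to $d$ needs to outrank only the other players' documents. Hence $\E\,\sigma_\nu(d,Y)\le\pi_i$ for all $d\in C_i$.

Let $Z_q$ be the largest key in $Y$ for query $q$. Over the randomness of both $Y$ and the keys, $Z_q$ is atomless, so there is a number $z_q$ with $\Pr[Z_q<z_q]=1/4$. A new document whose key is at least $z_q$ outranks all of $Y$ with probability at least $1/4$. Therefore
\[
\sum_q\nu(q)\Pr[\text{the key of $d$ is at least } z_q\mid q]\le4\pi_i\qquad\text{for all } d\in C_i .
\]
Put $\nu'(q)=\nu(q)\Pr[Z_q<z_q\mid Y]$. Then $\E|\nu'|=|\nu|/4$, and we fix a realization of $Y$ with $|\nu'|\le|\nu|/4$. If $d$ outranks all of $Y+W'$, then either its key is at least $z_q$, or else $Z_q<z_q$ and $d$ outranks all of $W'$. The last two events are independent given $q$. This proves \eqref{eq:round}.

\emph{Iteration.} Run rounds $t=0,\dots,R-1$, where $R=\lceil\log_4(2mk)\rceil$. Round $t$ uses $\ell_t=\lceil16k/2^t\rceil$ and the measure left by the previous round, which has mass at most $4^{-t}|\nu|$. Let $W$ be the union of the resulting corpora. By \eqref{eq:round},
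\[
\sum_i\max_{d\in C_i}\sigma_\nu(d,W)\le\sum_{t<R}\frac{4\cdot4^{-t}|\nu|}{\ell_t}+m\,4^{-R}|\nu|\le\frac{|\nu|}{2k}+\frac{|\nu|}{2k}.
\]
Each $C_i$ contributes between $1$ and $32k+R$ documents.

For general $\kappa$, apply this construction with $\kappa k$ in place of $k$, and take $\kappa$ copies of the result. A document in the top $\kappa$ must outrank at least one of the copies entirely. A union bound completes the proof.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:common}}

\begin{proof}[Proof of Lemma~\ref{lem:response}]
Draw $q\sim\mu$ and independent keys for $T$, $s$, $W$ and $c$. Let $a(S)$ be the weight of $c$ in $S+c$. Then
\[
a(T)\ge a(T+s_{-i})\ge a(T+s+W).
\]
The expectation of the first term is at most $v_i(T)$, and that of the last is $v_i(T)-\Delta$. This gives the bound on $U_i$.

Let $\mathcal A$ be the event that $c$ is among the top $\kappa$ of $W+c$. Outside $\mathcal A$ we have $a(T+s+W)=0$, so
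\[
\E[a(T+s_{-i})\mathbf 1_{\mathcal A^c}]\le\E[a(T)-a(T+s+W)]\le\Delta .
\]
Let $\lambda_j\ge0$ be the weight that $d_j$ loses when $c$ is inserted into $T+s_{-i}$. Put $h'_j=\E[\lambda_j\mathbf 1_{\mathcal A^c}]$ and $h''_j=\E[\lambda_j\mathbf 1_{\mathcal A}]$. By Lemma~\ref{lem:basic}(a), $\sum_j\lambda_j\le a(T+s_{-i})$, which gives the bounds on the two sums.

Finally, $\lambda_j$ is at most the weight of $d_j$ in $T+s_{-i}$. Given $q$, this weight is independent of $\mathcal A$, because the two depend on disjoint sets of keys. Hence $h''_j\le\sigma_{\nu_j}(c,W)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
Set $\delta=\eps/8$, $k=\lceil n/\delta\rceil$, $M=n+\gamma k$ and $K=\lceil M/\delta\rceil$.

\emph{Construction.} Initially, let $T$ consist of an arbitrary profile and a $K$-blocking set of $D$ for $\mu$. Then $\kappa\le|T|\le(1+\gamma)K$ and $v(T)\le1/K$. While there is a corpus $Y$ with $|Y|\le M$ and $v(T+Y)<(1-\delta)v(T)$, add it to $T$.

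After $t$ additions, $v(T)\le e^{-\delta t}/K$ and $|T|\le(1+\gamma+\delta t)K$. The expected weights in $T$ sum to $1$, so Lemma~\ref{lem:basic}(c) gives $v(T)\ge1/(2|T|)$. Thus
\[
e^{\delta t}\le2(1+\gamma+\delta t),
\]
and so $\delta t=O(1)$. The process stops with $|T|=O(K)=O(n/\eps^2)$. From now on, write $v=v(T)$.

\emph{A harmless response.} Fix any profile $s$ and publisher $i$. In the notation of Lemma~\ref{lem:response}, the measure $\nu=\sum_{j\ne i}\nu_j$ has mass at most $nv$. Apply that lemma with a $k$-blocking set $W$ of $D$ for $\nu$. Since $|s+W|\le M$ and the process has stopped, $\Delta\le\delta v$. Also $\sum_jh''_j\le\sigma_\nu(c,W)\le nv/k\le\delta v$. Hence
\begin{equation}\label{eq:harmless}
U_i(c,s_{-i})\ge(1-\delta)v,\qquad\sum_{j\ne i}U_j(c,s_{-i})\ge\sum_{j\ne i}U_j(s)-2\delta v .
\end{equation}

If $s$ maximizes $\Ex$, then $\Ex(c,s_{-i})\le\Ex(s)$. By \eqref{eq:harmless}, $U_i(s)\ge(1-3\delta)v\ge(1-\eps)b_i(s)$.
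\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:welfare}]
Start the construction with a profile that maximizes $SW$. The first claim follows by monotonicity. By \eqref{eq:harmless}, $b_i(s)\ge(1-\delta)v$ for all $s$ and $i$. Since $v\ge1/(2|T|)=\Omega(\eps^2/n)$, the second claim follows.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:dyn}}

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
Consider a fair step by $i$ from $s$. We have $(1-\delta)v\le b_i(s)\le v$, with $\delta=\eps/8$. The document $c$ in \eqref{eq:harmless} is therefore among those from which $i$ chooses. By fairness, the other publishers lose at most $2\delta v$ in total.

The utility of $i$ rises from less than $(1-\eps)v$ to at least $(1-\eps/4)(1-\delta)v$. Thus $\Ex$ increases by at least $(3\eps/4-3\delta)v=3\eps v/8$. Since $0\le\Ex\le nv$ and $v>0$, there are at most $8n/(3\eps)$ steps.
\end{proof}

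\section{Omitted Proofs from Section~\ref{sec:het}}

\begin{proof}[Proof of Theorem~\ref{thm:agg}]
Set $\delta=\eps/3$, $k=\lceil1/\delta\rceil$, $M=1+\lceil\gamma(k+\ln n)\rceil$ and $K=\lceil M/\delta\rceil$. Let $V=\sum_iv_i$. A \emph{batch} is a corpus $Y_1+\dots+Y_n$, where $Y_i$ consists of at most $M$ documents of $D_i$. We charge the documents of $Y_i$ to $i$.

Initially, let $T$ consist of an arbitrary profile and a $K$-blocking set of $D_1,\dots,D_n$ for $\mu$, charged in the same way. While some batch $Y$ has $V(T+Y)<(1-\delta)V(T)$, add it to $T$. After $t$ additions, $V(T)\le e^{-\delta t}/K$, and each publisher is charged at most $(1+2\gamma+\delta t)K$ documents. By Lemma~\ref{lem:basic}(c), a document charged to $i$ has expected weight at most $2v_i(T)$ in $T$. These weights sum to $1$, so
\[
1\le2(1+2\gamma+\delta t)K\,V(T)\le2(1+2\gamma+\delta t)e^{-\delta t}.
\]
Hence $\delta t=O(1)$, and the process stops with $|T|=O(nK)$, which is the claimed size.

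Let $s$ maximize $\Ex$ in $G_T$. Let $\nu(q)$ be $\mu(q)$ times the expected total weight of the publishers' documents in $T+s$ given $q$. Then $|\nu|=\Ex(s)\le V(T)$. Let $W$ be a $k$-blocking set of $D_1,\dots,D_n$ for $\nu$.

Apply Lemma~\ref{lem:response} with this $W$ to each $i$, obtaining $c_i$ and $\Delta_i$. In each application, $\sum_{j\ne i}\nu_j\le\nu$ pointwise by Lemma~\ref{lem:basic}(b). Since $\Ex(c_i,s_{-i})\le\Ex(s)$, we get
\[
U_i(s)\ge v_i(T)-2\Delta_i-\sigma_\nu(c_i,W).
\]
The corpus $s+W$ is a batch, so $\sum_i\Delta_i\le\delta V(T)$. Also $\sum_i\sigma_\nu(c_i,W)\le|\nu|/k\le\delta V(T)$. Summing over $i$ gives $\Ex(s)\ge(1-3\delta)V(T)\ge(1-\eps)\sum_ib_i(s)$.
\end{proof}

For the rest of this section, set
\[
\rho=\eps/16,\qquad\delta=\rho^2/n,\qquad k=\lceil n/\rho^2\rceil,\qquad M=n+\gamma k .
\]
For a set $A$ of publishers, let $D_A=\bigcup_{j\in A}D_j$. Call publisher $i$ \emph{$A$-saturated} at a corpus $S$ if $v_i(S+Y)\ge(1-\delta)v_i(S)$ for every corpus $Y$ of at most $M$ documents of $D_A$. A corpus $Y$ that violates this inequality is a \emph{witness} for $i$.

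\begin{lemma}\label{lem:sqrt}
Let $I\subseteq A$, and consider the game played by the publishers in $I$ with static corpus $S$. If $i\in I$ is $A$-saturated at $S$, then for every profile $s$ of this game there is $c\in D_i$ with
\[
U_i(c,s_{-i})\ge(1-\delta)v_i(S),\qquad
\sum_{j\ne i}\sqrt{U_j(c,s_{-i})}\ge\sum_{j\ne i}\sqrt{U_j(s)}-2\rho\sqrt{v_i(S)} .
\]
In particular, if $s$ maximizes $\sum_{j\in I}\sqrt{U_j}$, then $U_i(s)\ge(1-\eps/2)v_i(S)$.
\end{lemma}

\begin{proof}
Write $v=v_i(S)$ and use the notation of Lemma~\ref{lem:response}. A publisher $j$ with $|\nu_j|=0$ has utility $0$ in both profiles, so we omit it from all sums. Let $W$ be a $k$-blocking set of $D_i$ for $\nu=\sum_{j\ne i}\nu_j/|\nu_j|$, a measure of mass at most $n$. The corpus $s+W$ has at most $M$ documents, all in $D_A$, so $\Delta\le\delta v$. This gives the first inequality.

For the second, note that $\sum_jh''_j/|\nu_j|\le\sigma_\nu(c,W)\le\rho^2$. We have $\sqrt u-\sqrt{u-h}\le h/\sqrt u$ for $0\le h\le u$ and $u>0$. Using this, $U_j(s)\le|\nu_j|$ and $h'_j\le|\nu_j|$, the sum of square roots falls by at most
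\[
\sum_j\frac{h'_j+h''_j}{\sqrt{|\nu_j|}}
\le\sum_j\sqrt{h'_j}+\Big(\sum_jh''_j\Big)^{1/2}\Big(\sum_j\frac{h''_j}{|\nu_j|}\Big)^{1/2}
\le\sqrt{n\delta v}+\rho\sqrt v=2\rho\sqrt v ,
\]
where both steps use the Cauchy--Schwarz inequality.

At a maximizer, it follows that $\sqrt{U_i(s)}\ge(\sqrt{1-\delta}-2\rho)\sqrt v\ge(1-3\rho)\sqrt v$. Hence $U_i(s)\ge(1-6\rho)v\ge(1-\eps/2)v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:het}]
Let $H=(n/\eps)^C$ and $\Gamma=1+nM(1+\delta^{-1}n\ln H)$. Since $n/\eps\ge2$, a sufficiently large constant $C$ ensures that $H\ge4n\Gamma/\eps$. Note that $\Gamma=O(n^4\eps^{-4}\log(n/\eps))$.

We proceed in stages. We maintain a set $A$ of unsettled publishers, and a corpus $B$ consisting of all static documents chosen so far and the documents of the settled publishers. Initially all publishers are unsettled, and $B$ is a static copy of an arbitrary profile.

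\emph{One stage.} Let $\theta=\max_{i\in A}v_i(B)$. If $\theta=0$, assign arbitrary documents to the publishers in $A$ and stop. Their best-response utility is $0$, so they satisfy the equilibrium condition.

Otherwise, let $Y$ consist of one document of $D_A$ that attains $\theta$. While some $i\in A$ has $v_i(B+Y)\ge\theta H^{-n}$ and is not $A$-saturated at $B+Y$, add a witness for $i$ to $Y$. Each publisher causes at most $1+\delta^{-1}n\ln H$ additions. So the process stops with $|Y|\le\Gamma$. Put $S=B+Y$.

By Lemma~\ref{lem:basic}(b), the documents of $Y$ have total expected weight at least $\theta$ in $S$. They all lie in $D_A$, so Lemma~\ref{lem:basic}(c) gives
\[
\max_{i\in A}v_i(S)\ge\frac{\theta}{2\Gamma}\ge\frac\theta H .
\]
Sort $A$ by decreasing $v_i(S)$. Let $I$ be the longest prefix in which each value after the first is at least $1/H$ times the previous one. Every $i\in I$ has $v_i(S)\ge\theta H^{-n}$, and is therefore $A$-saturated at $S$. Moreover,
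\begin{equation}\label{eq:gap}
v_j(S)<v_i(S)/H\qquad\text{for all } i\in I,\ j\in A\setminus I .
\end{equation}
By Lemma~\ref{lem:sqrt}, there is a profile $s_I$ of the publishers in $I$ such that each $i\in I$ has expected weight at least $(1-\eps/2)v_i(S)$ in $S+s_I$. Declare $Y$ static and settle $I$ at $s_I$. Replace $B$ by $S+s_I$ and $A$ by $A\setminus I$, and continue if $A$ is nonempty.

\emph{The final profile.} There are at most $n$ stages, so the static corpus $T$ has at most $n+n\Gamma$ documents, as claimed. Let $s$ be the final profile. Consider a publisher $i$ settled in a stage with data $A$, $S$ and $I$.

At most $n\Gamma+n\le2n\Gamma$ documents are inserted after this stage, all from $D_{A\setminus I}$. By \eqref{eq:gap}, each has expected weight less than $v_i(S)/H$ when it is inserted. By Lemma~\ref{lem:basic}(a), together they cost $i$ at most $2n\Gamma v_i(S)/H\le(\eps/2)v_i(S)$. Thus $U_i(s)\ge(1-\eps)v_i(S)$. Since $T+s_{-i}$ contains $S$, we also have $b_i(s)\le v_i(S)$. Hence $s$ is an $\eps$-equilibrium.
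\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hetdyn}]
Let $A$ be the set of all publishers, and let $T$ initially be an arbitrary profile. While some $i$ with $v_i(T)\ge\eta$ is not $A$-saturated at $T$, add a witness for $i$. Each publisher causes at most $1+\delta^{-1}\ln(1/\eta)$ additions, which gives the bound on $|T|$.

Consider a fair step by a publisher $i$ with $b_i(s)\ge\eta$. Then $v=v_i(T)\ge\eta$, so $i$ is $A$-saturated and Lemma~\ref{lem:sqrt} applies. In particular $(1-\delta)v\le b_i(s)\le v$, and the document $c$ of that lemma is among those from which $i$ chooses. By fairness, $\sum_{j\ne i}\sqrt{U_j}$ falls by at most $2\rho\sqrt v$.

The term $\sqrt{U_i}$ rises from at most $(1-\eps/2)\sqrt v$ to at least $(1-\eps/4-\delta)\sqrt v$. Hence $\sum_j\sqrt{U_j}$ increases by at least $(\eps/4-3\rho)\sqrt v\ge\rho\sqrt\eta$. This sum always lies in $[0,\sqrt n]$, which proves the bound.
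\end{proof}

\section{Omitted Proofs from Section~\ref{sec:limits}}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $K=N+n$, and take $L=10K^2$ topics. The queries are the unordered pairs of topics, all equally likely, and we measure utility in numbers of queries. A document is a pair $(\ell,A)$, where $\ell$ is its topic and $A$ is a list of at most $K$ other topics. Its score on $\{\ell,m\}$ is $2$ if $m\in A$ and $1$ otherwise. Its score on queries not containing $\ell$ is $0$.

Fix $T$ with $|T|\le N$ and a profile $s$. Let $\Lambda$ be the set of topics of the documents in $T+s$. Each query disjoint from $\Lambda$ is shared equally by all $|T|+n$ documents. Since $K(K+1)<L$, some topic $\ell^*\notin\Lambda$ appears in no list. A publisher who deviates to $(\ell^*,\Lambda)$ wins all $L-1$ queries containing $\ell^*$ outright. We show that this is profitable for some publisher.

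\begin{itemize}
\item Suppose no publisher shares its topic with another document. One of publishers $1$ and $2$ gets at most half of the query formed by their two topics. Its deviation leaves the number of topics in use unchanged, and gains at least $1/2$.
\item Suppose a publisher shares its topic with another document, and $|T|+n\ge3$. It gets at most $K+(L-1)/2$ from the queries containing its topic. Its deviation removes fewer than $L$ equally shared queries. The gain is at least $(L-1)/2-K-L/3>0$.
\item In the remaining case, the corpus consists of two publishers with the same topic. One of them gets at most half of the total. After it deviates, it wins $L-1$ queries, its rival wins $L-2$, and the rest are shared equally. So it gets more than half.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We take $n_0=10^5$ and $c_0=10^{-5}$.

\emph{The game.} Let $K=N+n$, choose $J$ with $2^J\ge16K$, and take $L=K2^J$ topics. A query is a vector $x\in\{0,\dots,J\}^L$, and $x_\ell$ is the \emph{level} of topic $\ell$. Under $\mu$ the levels are independent, with $\Pr[x_\ell\ge z]=2^{-z}$ for $0\le z\le J$. For $z<J$, let $p_z=\Pr[x_\ell=z]=2^{-z-1}$.

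A document consists of a topic $\ell$ and, for each $z<J$, a list $A_z$ of at most $1/(8p_z)$ topics other than $\ell$. Its level at $x$ is $x_\ell$. It is \emph{boosted} at $x$ if $x_\ell<J$ and some topic in $A_{x_\ell}$ also has level $x_\ell$. Its score is $2x_\ell+1$ if it is boosted, and $2x_\ell$ otherwise.

The \emph{share} of a publisher at $x$ is the probability that it is ranked first on $x$. Under either tie-breaking rule, the share is $0$ if some rival has a higher score. If none does, the share can only grow when the set of tied rivals shrinks, and it equals $1$ when that set is empty. Here rivals include static documents.

Let $s$ be an $\eps$-equilibrium of $G_T$, with $|T|\le N$ and $\eps\le c_0$. Let $\ell_i$ be the topic of $d_i$. Let $\Lambda$ be the set of topics of the documents in $T+s$, and let $k=|\Lambda|\le K$. Each document mentions fewer than $2^J$ topics, so some topic $\ell^*\notin\Lambda$ appears in no list. Choose $j<J$ such that $p=p_j$ satisfies
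\[
\frac1{16k}<p\le\frac1{8k}.
\]
Let $c_i$ be the document with topic $\ell^*$ and the same lists as $d_i$, except that its list $A_j$ is $\Lambda$. This is feasible because $k\le1/(8p)$.

\emph{Step 1: a coupling.} Let $x^i$ be obtained from $x$ by exchanging the coordinates $\ell_i$ and $\ell^*$. This map preserves $\mu$. Let $g_i(x)$ be the share of $i$ at $x^i$ under $(c_i,s_{-i})$, minus its share at $x$ under $s$. Then $\E g_i=U_i(c_i,s_{-i})-U_i(s)$.

We claim that $g_i(x)\ge0$ whenever $x_{\ell^*}<x_{\ell_i}$. We may assume that $d_i$ has positive share at $x$, so that $z=x_{\ell_i}$ is the highest level in $\Lambda$. At $x^i$, the document $c_i$ has level $z$, documents with topic $\ell_i$ have a lower level, and all others keep their levels. If no rival has level $z$ at $x^i$, then $c_i$ has share $1$.

Otherwise, consider a rival of level $z$ at $x^i$. If it is boosted at $x^i$, it was also boosted at $x$, because $\ell^*$ is in none of its lists and $\ell_i$ has a lower level at $x^i$. Furthermore, the score of $c_i$ at $x^i$ is at least that of $d_i$ at $x$. For $z\ne j$ the two scores are equal, and for $z=j$ the rival's topic boosts $c_i$. So no rival has a higher score than $c_i$ at $x^i$, and every rival tied with it was tied with $d_i$ at $x$. This proves the claim.

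\emph{Step 2: two estimates.} The intervals $(p_z/2,p_z]$ are disjoint, and $(1-p_z)^{k-1}\le(1-u)^{k-1}$ for $u$ in the $z$th interval. A positive share requires the highest level in $\Lambda$, so
\begin{equation}\label{eq:ub}
U_i(s)\le\sum_{z<J}p_z(1-p_z)^{k-1}+2^{-J}\le2\int_0^1(1-u)^{k-1}du+2^{-J}\le\frac3k .
\end{equation}
By Step 1, $g_i<0$ additionally requires $x_{\ell^*}\ge x_{\ell_i}$. Hence
\begin{equation}\label{eq:loss}
\Pr[g_i<0]\le\sum_{z<J}2p_z^2(1-p_z)^{k-1}+4^{-J}\le\frac{16}3\int_0^1u(1-u)^{k-1}du+4^{-J}\le\frac6{k^2}.
\end{equation}
Note also that $g_i\ge-1$. Since $s$ is an $\eps$-equilibrium, $b_i(s)\le2U_i(s)$, and \eqref{eq:ub} gives
\begin{equation}\label{eq:eq}
\E g_i\le\eps\,b_i(s)\le6\eps/k .
\end{equation}

\emph{Step 3: each publisher controls its topic.} Let $\mathcal F_i$ be the event that $x_{\ell_i}=j$ and the other $k$ topics of $\Lambda\cup\{\ell^*\}$ have level below $j$. Then
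\[
\Pr[\mathcal F_i]\ge p(1-2kp)\ge\frac{3p}4>\frac3{64k}.
\]
For $x\in\mathcal F_i$, the document $c_i$ has share $1$ at $x^i$. So $U_i(s)\ge b_i(s)/2\ge3/(128k)$ for every $i$. The utilities sum to at most $1$, and hence $k\ge3n/128\ge2048$.

If the expected share of $d_i$ conditional on $\mathcal F_i$ were at most $7/8$, then \eqref{eq:loss} would give
\[
\E g_i\ge\frac3{512k}-\frac6{k^2}\ge\frac3{1024k},
\]
contradicting \eqref{eq:eq}. So this conditional share exceeds $7/8$ for every $i$. In particular, $\ell_1,\dots,\ell_n$ are distinct.

Let $\mathcal B_i$ be the event that some topic outside $\Lambda$ has level $j$ and belongs to the list $A_j$ of some document of $T+s$ with topic $\ell_i$. This event depends only on coordinates outside $\Lambda\cup\{\ell^*\}$, so it is independent of $\mathcal F_i$. On $\mathcal F_i\cap\mathcal B_i$, some document with topic $\ell_i$ is boosted, so $d_i$ has share $0$ unless it is boosted itself. Conditional on $\mathcal F_i$, the document $d_i$ is boosted with probability at most $p\cdot\frac1{8p}=\frac18$. Therefore $\Pr[\mathcal B_i]-\frac18<\frac18$, that is, $\Pr[\mathcal B_i]<\frac14$.

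\emph{Step 4: every two publishers are in conflict.} For $i\ne i'$, let $\mathcal F_{ii'}$ be the event that $x_{\ell_i}=x_{\ell_{i'}}=j$, all other topics of $\Lambda\cup\{\ell^*\}$ have level below $j$, and neither $\mathcal B_i$ nor $\mathcal B_{i'}$ occurs. Then
\[
\Pr[\mathcal F_{ii'}]\ge p^2\cdot\frac34\cdot\frac12=\frac{3p^2}8 .
\]
Let $x\in\mathcal F_{ii'}$. At $x^i$, the document $c_i$ is boosted by $\ell_{i'}$. Its only rivals at level $j$ have topic $\ell_{i'}$, and none of them is boosted. Indeed, the other topics of $\Lambda$ have lower levels, $\ell^*$ is in none of their lists, and $\mathcal B_{i'}$ does not occur. So $c_i$ has share $1$ at $x^i$, and likewise $c_{i'}$ has share $1$ at $x^{i'}$. The shares of $d_i$ and $d_{i'}$ at $x$ sum to at most $1$. Hence $g_i(x)+g_{i'}(x)\ge1$.

For fixed $i$, the events $\mathcal F_{ii'}$ are disjoint. Together with \eqref{eq:loss}, this gives
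\[
\sum_i\E g_i\ge\binom n2\frac{3p^2}8-\frac{6n}{k^2}.
\]
Since $p>1/(16k)$ and $n\ge10^5$, some publisher $i$ has
\[
\E g_i\ge\frac1{k^2}\left(\frac{3(n-1)}{4096}-6\right)\ge\frac n{2000k^2}.
\]
By \eqref{eq:eq}, $\eps k\ge n/12000$. Since $|T|\ge k-n$, we obtain $\eps|T|\ge n/12000-c_0n\ge c_0n$. Finally, \eqref{eq:ub} gives $\Ex(s)\le3n/k\le36000\,\eps\le\eps/c_0$.
\end{proof}

\end{document}
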